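\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\List}{\mathsf{List}}

\title{Tight Regret--Time Trade-offs for Quantum Bandits with Knapsacks\\ with Classical Feedback and Long Horizons}
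\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard algorithms for bandits with knapsacks (BwK) with $m$ arms, $d$ resources, budget $B$ and horizon $T$ inspect every resource in every round, which takes time $dT$. We ask how much of this work is necessary. In our model all outcomes are classical, one entry of a past consumption vector can be read at unit cost, and a quantum algorithm may read entries in superposition. For $B\ge m^2$, we give a quantum algorithm that attains the optimal problem-independent regret, up to logarithmic factors, in total time $\Ot(T+\sqrt{dT}+m^3)$. More generally, for $\sqrt{m/B}\le\eps\le1/\sqrt m$ it has regret $\Ot(\eps T)$ in time $\Ot(T+\eps^{-1}\sqrt{mdT/B}+m^3)$. When $2\le m\le T^{1/3}$, $B\le T/2$, and $\eps$ is at least a poly-logarithmic factor below $1/\sqrt m$, we prove that this trade-off is optimal up to logarithmic factors, and that classical algorithms need time $\tilde\Omega(dT/(B\eps^2))$. For instance, with fixed $m\ge2$ and $B=T/2$, near-optimal regret in near-linear time is possible for $T$ resources on a quantum computer, but only for $\mathrm{polylog}(T)$ resources on a classical one.
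\end{abstract}

\section{Introduction}

In the bandits with knapsacks (BwK) problem of Badanidiyuru, Kleinberg, and Slivkins~\cite{bks}, each pull of an arm earns a random reward and consumes random amounts of $d$ resources. Play ends at the horizon $T$, or earlier if some resource exceeds its budget $B$. The statistical side of the problem is well understood. With $m$ arms, the regret
\begin{equation}\label{eq:bks}
\Ot\Big(\LP\sqrt{m/B}+\sqrt{m\,\LP}\Big)
\end{equation}
is achievable and is optimal up to logarithmic factors~\cite{bks,ad}, where $\LP$ is the value of the linear programming (LP) relaxation. Logarithmic problem-dependent bounds are also known~\cite{lsy}.

Quantum computing can enter the problem through the feedback or through the computation. If the arms are quantum oracles, unconstrained bandits have logarithmic regret~\cite{wan}, which is tight~\cite{lll}. Su, Yang, Huang, Li, and Ye~\cite{su} introduced such oracles for BwK, and poly-logarithmic regret is claimed in Ref.~\cite{senge} when coherent queries are charged their expected consumption. A speedup in computation is of a different kind, because it remains available when the arms are ordinary customers or advertisements. Su et al.\ pursued this too, by running quantum LP solvers~\cite{bouland,gao} inside the algorithm of Ref.~\cite{lsy}. Their comparison is with one classical algorithm, and both of their algorithms update $d$ estimates per round, which costs $\Omega(dT)$ in total. They left open the quantum lower bounds for the time complexity of BwK.

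\paragraph{Main results}
We answer this question for problem-independent regret with classical feedback and long horizons. The algorithm pays one unit for each entry of a past consumption vector that it reads (Section~\ref{sec:oracles}). Table~\ref{tab:main} summarizes the bounds, with $b=B/T$.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Result} & \textbf{Setting} & \textbf{Time for regret \eqref{eq:bks}} & \textbf{Time for regret $\Ot(\eps T)$}\\
\midrule
\cite{bks}; \cite[Algorithm 1]{su} & Classical; quantum & at least $dT$ & at least $dT$\\
\midrule
Theorem~\ref{thm:upper} & Quantum & $\Ot(T+\sqrt{dT}+m^3)$ & $\Ot(T+\sqrt{md/b}/\eps+m^3)$\\
Theorem~\ref{thm:lower} & Quantum & $\tilde\Omega(T+\sqrt{dT})$ & $\tilde\Omega(T+\sqrt{md/b}/\eps)$\\
\midrule
Theorem~\ref{thm:upper} & Classical & $\Ot(m^2T+dT/m)$ & $\Ot(m^2T+d/(b\eps^2))$\\
Theorem~\ref{thm:lower} & Classical & $\tilde\Omega(T+dT/m)$ & $\tilde\Omega(T+d/(b\eps^2))$\\
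\bottomrule
\end{tabular}
\caption{Total running time, for $\sqrt{m/B}\le\eps\le1/\sqrt m$. The third column is the case $\eps=\sqrt{m/B}$. The lower bounds also assume $m\ge2$, $b\le1/2$, and $\eps\le1/(\sqrt m\,\mathrm{polylog}(mdT))$. Throughout, tildes hide factors poly-logarithmic in $mdT$.}
\label{tab:main}
\end{table}

For $T\ge m^3$ the two quantum bounds match in all of $m,d,B,T$ and $\eps$. At the optimal regret, the cost of handling $d$ resources is $\sqrt{dT}$, whatever the number of arms and the budget in this range. To our knowledge, these are the first quantum lower bound on the running time of BwK and the first unconditional quantum--classical separation for it. We do not treat problem-dependent regret, and the lower bounds do not cover oracles that output a whole consumption vector coherently at unit cost.

Existing quantum LP solvers do not give the upper bound. For constant $b$, the solvers of Refs.~\cite{bouland,gao} spend $\Ot(\sqrt{m+d}/\eps^{2.5})$ queries on a single LP with known coefficients. This is about $\sqrt d\,(T/m)^{5/4}$ at the accuracy needed for \eqref{eq:bks}. A recent solver~\cite{heis} uses $\Ot((m+d)/\eps^{4/3})$ queries, which is linear in $d$. The closest method is a cutting-plane algorithm whose separation oracle is Grover search~\cite{ag,ov}. It evaluates $\Ot(m\sqrt d)$ constraints. Combined with amplitude estimation, it costs $\Ot(\sqrt{mdT})$ for one LP, and an optimistic learner that updates whenever an arm's count doubles faces about $m$ different LPs.

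\paragraph{Techniques}
We play the iterates of a cutting-plane method directly, so that learning and optimization share the same $\Ot(m)$ cuts. No iterate is fully verified. One cheap search certifies that fewer than $m$ resources are overspent by a relative amount of order $\eps$. A second certifies that none is overspent by much more than $\eps\sqrt m$. Each costs a factor $\sqrt m$ less than a full verification.

The violations that escape both searches are controlled by an \emph{audit} whose precision is chosen at random. A resource is caught with probability proportional to its excess, and is then checked precisely for the rest of the run. Hence every resource is caught before its cumulative excess becomes harmful, although precise audits are rare. Storing all violated constraints when there are few of them goes back to Clarkson~\cite{clarkson}; see Ref.~\cite{ov} for a quantum version. Random precision levels and random thresholds appear in multilevel estimation~\cite{rg} and in packing LP solvers~\cite{ky}.

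For the lower bound, we hide $\Theta(m)$ slightly more expensive resources among the $d$. A Hadamard matrix makes each of them, on its own, decide whether the learner survives to the horizon. The arm frequencies of a good learner then reveal one bit about each. Embedding composed query problems in LPs follows Ref.~\cite{aggw}, and the innermost problem is the counting problem of Ref.~\cite{nw}.

\section{Preliminaries}

\subsection{Model and setup}

\paragraph{Problem formulation}
In round $t\in[T]$ the algorithm pulls an arm $i\in[m]$. This produces a reward in $[0,1]$ and a consumption vector $\boldsymbol c_t\in[0,1]^d$, drawn independently of the past from an unknown distribution with means $r_i$ and $\bC_{\cdot,i}$. Every resource has budget $B\le T$. Play stops in the first round in which a budget is exceeded, and that round earns nothing. Let $\mathrm{REW}$ be the expected total reward, and let $\OPT$ be the largest expected total reward of a policy that knows the distributions. The regret is $\OPT-\mathrm{REW}$.

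\paragraph{LP relaxation}
Let $b=B/T$ and $\mathcal D=\{\bx\in\mathbb R^m_{\ge0}:\sum_ix_i\le1\}$. Write $\bC_j$ for row $j$ of $\bC$. Define
\begin{equation}\label{eq:lp}
\LP=T\max\{\br^\top\bx:\ \bx\in\mathcal D,\ \bC\bx\le b\boldsymbol 1\}.
\end{equation}
Then $\OPT\le\LP$ by \cite[Lemma 3.1]{bks}. Our upper bounds hold against $\LP$ and our lower bounds hold against $\OPT$.

\subsection{Classical and quantum oracles}\label{sec:oracles}

\begin{definition}[Reads]\label{def:read}
Arms are chosen classically and rewards are observed. Before play stops, the algorithm learns about consumption only through reads. A \emph{classical read} returns $c_{t,j}$ for a past round $t$ and a resource $j$. A \emph{quantum read} applies the unitary
\[
|t,j\rangle|z\rangle\mapsto|t,j\rangle|z\oplus c_{t,j}\rangle
\]
on past rounds $t$.
\end{definition}

The definition applies when the environment keeps a log with random access, whose writing is not charged to the learner. It also applies when round $t$ has a short outcome $\omega_t$, such as a route or an impression, and $c_{t,j}=f(\omega_t,j)$ for an efficiently computable $f$. In that case the algorithm stores $\omega_t$, and nobody ever writes down all $dT$ entries.

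\emph{Time} counts pulls, reads, arithmetic operations and elementary gates. As in Ref.~\cite{su}, a quantum algorithm keeps its own classical data in a quantum-read, classical-write memory (QRAM), with $\Ot(1)$ time per access. ``With high probability'' means with probability at least $1-(2mdT)^{-c}$, for a constant $c$ of our choice.

\subsection{Classical and quantum estimators}

We measure estimation errors between square roots. Expanding $(\sqrt q+\tau)^2$ shows that, for $p,q\ge0$,
\begin{equation}\label{eq:sqrt}
|\sqrt p-\sqrt q|\le\tau\quad\Longrightarrow\quad p\le(1+\eta)q+2\tau^2/\eta\qquad\text{for all }\eta\in(0,1].
\end{equation}

\begin{lemma}[Classical estimator~\cite{hoeffding}]\label{lem:cl}
If $\hat p$ is the average of $n$ independent $[0,1]$-valued variables of mean $p$, then $\Pr[|\sqrt{\hat p}-\sqrt p|>\tau]\le2e^{-n\tau^2}$.
\end{lemma}

This is the relative-entropy form of Hoeffding's inequality, combined with $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

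\begin{lemma}[Amplitude estimation and amplification~\cite{bhmt,bbht}]\label{lem:q}
Suppose that measuring the output of a unitary circuit gives label $j$ and a raised flag with probability $p_j$. Let $p=\sum_jp_j$, and let $\tau,q\in(0,1]$ and $\delta\in(0,1/2)$.
\begin{enumerate}
\item With $\Oh(\tau^{-1}\log\frac1\delta)$ uses of the circuit and its inverse, one obtains $\hat p$ such that $|\sqrt{\hat p}-\sqrt p|\le\tau$ with probability at least $1-\delta$.
\item With $\Oh(q^{-1/2}\log\frac1\delta)$ uses, one obtains either a label or nothing. Label $j$ is returned with probability $\lambda p_j/p$, where always $\lambda=\Oh(\frac pq\log\frac1\delta)$, and $\lambda\ge1-\delta$ if $p\ge q$.
\end{enumerate}
\end{lemma}

The upper bound on $\lambda$ holds because $k$ Grover iterations multiply the flag probability by at most $(2k+1)^2$.

\subsection{Cutting planes}

Given a separation oracle for a convex set in $[0,1]^m$, the method of Lee, Sidford, and Wong~\cite{lsw} finds a point of the set or proves that the set contains no ball of radius $\rho$. In expectation it uses $\Oh(m\log\frac m\rho)$ oracle calls and $\Oh(m^3\log^{\Oh(1)}\frac m\rho)$ further time. We use it in the following form.

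\begin{lemma}[Cutting-plane procedure]\label{lem:cut}
There is a procedure that repeatedly proposes a point $\bx\in\mathbb R^m$ and waits for an answer $\bg\in\mathbb R^m$. It \emph{gives up} after at most $\Ot(m)$ answers and $\Ot(m^3)$ time. Fix a ball $\mathcal K\subseteq[0,1]^m$ of radius at least $1/(2mT^2)$, and call an answer \emph{valid} if $\bg^\top\bz<\bg^\top\bx$ for all $\bz\in\mathcal K$. With high probability, the procedure does not give up as long as all answers are valid.
\end{lemma}

Indeed, run the method with $\rho=1/(4mT^2)$ and truncate it at four times its expected costs. Restart it when it is truncated or reports that there is no ball, and give up after $\Ot(1)$ runs. Valid answers are those of a separation oracle for $\mathcal K$. With such answers, each run has probability at least $1/2$ of proposing a point of $\mathcal K$, and that point has no valid answer. Vaidya's deterministic method~\cite{vaidya} can be used instead, with $m^4$ in place of $m^3$.

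\section{Quantum BwK in Time Sublinear in the Number of Resources}

\subsection{Algorithm}

Fix $\eps$ with $\sqrt{m/B}\le\eps\le1/\sqrt m$, and put
\[
L=4\ln(2mdT),\qquad K=\lceil\sqrt m\,\rceil,\qquad \nu=\frac1{\eps\sqrt b}.
\]
The range of $\eps$ gives
\begin{equation}\label{eq:range}
m\le m/\eps\le\eps B,\qquad \eps K\le2,\qquad \nu\le\sqrt{T/m}.
\end{equation}

\paragraph{Estimates}
Let $n_i$ be the current number of pulls of arm $i$, and let $\hat r_i$ and $\hat C_{j,i}$ be the empirical means over those pulls. The matrix $\hat\bC$ is never computed. For $\bx\in\mathcal D$ define
\[
r^U_i=\Big(\sqrt{\hat r_i}+\sqrt{L/n_i}\Big)^2,\qquad
\phi(\bx)=\sum_i\frac{x_i}{n_i},\qquad
\beta(\bx)=b+\frac{18L}{\eps}\phi(\bx).
\]
Here $\beta(\bx)$ is the per-round budget plus an allowance for statistical error. The \emph{excess} of resource $j$ is
\[
e_j(\bx)=\frac1{3\eps}\Big(\frac{\hat\bC_j\bx}{\beta(\bx)}-1\Big).
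\]

\begin{proposition}[Searching for overspent resources]\label{prop:search}
Let $\bx\in\mathcal D$ and $1\le h\le2K$. After $\Ot(m)$ preprocessing, the following subroutines are available and are correct with high probability.
\begin{enumerate}
\item $\Find(S,h,V)$, where $V\ge1$ and $S$ is $[d]$ or a stored subset of $[d]$, takes time $\Ot((1+\sqrt{|S|/V})\,\nu/h)$. It returns either nothing or some $j\in S$ with $e_j(\bx)>h$. It returns a resource whenever at least $V$ members of $S$ have $e_j(\bx)\ge2h$.
\item $\List(h)$ takes time $\Ot(\sqrt{md}\,\nu/h)$ and returns $\Ot(m)$ resources. If at most $m$ resources have $e_j(\bx)>h$, the output contains every $j$ with $e_j(\bx)\ge2h$.
\end{enumerate}
\end{proposition}

\paragraph{Cuts}
To turn an overspent resource $j$ into a cut, apply Lemma~\ref{lem:q}(1) to the past pulls of each arm $i$. This gives $\tilde C_{j,i}$ with $\big|\tilde C_{j,i}^{1/2}-\hat C_{j,i}^{1/2}\big|\le\sqrt{L/n_i}$. Set
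\begin{equation}\label{eq:cut}
g^{(j)}_i=\tilde C_{j,i}-\frac{8L}{\eps n_i}.
\end{equation}
Computing $\bg^{(j)}$ takes time $\Ot(\sum_i\sqrt{n_i})=\Ot(\sqrt{mT})$.

\paragraph{Blocks}
The algorithm keeps a real clock $\sigma$ and real allocations $N_i$, with $n_i=\lfloor N_i\rfloor$. To \emph{play the block} $(\bx,\ell)$, advance $\sigma$ by $\ell$ while each $N_i$ grows at rate $x_i$, and pull arm $i$ whenever $N_i$ reaches an integer. With a priority queue this takes $\Ot(m)$ time plus $\Ot(1)$ per pull.

Algorithm~\ref{alg} is divided into \emph{trials}. Each trial aims at a reward rate $v$ slightly below the current upper estimate $u$ of the optimal rate. The watch list $W$ holds the resources caught by audits, and is kept from one trial to the next. Any rounds left at the end are spent on an arbitrary arm.

\begin{algorithm}[ht]
\caption{Quantum BwK with random audits}\label{alg}
Pull each arm once; $N_i\gets1$ for all $i$; $\sigma\gets0$; $W\gets\emptyset$; $u\gets1$; $s\gets1$\;
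\While{$\sigma<T-m$ and $u\ge m/T$}{
  \tcp{One trial, at level $s$}
  $v\gets(1-2^{-s})u$; \ $A\gets2^s\big(\eps+\sqrt{m/(uT)}\big)T$; \ $\sigma_{\rm end}\gets\min\{\sigma+A,\,T-m\}$\;
  Start a new copy of the procedure of Lemma~\ref{lem:cut}\;
  \While{$\sigma<\sigma_{\rm end}$ and the procedure has not given up}{
    Let $\bx$ be its current proposal\;
    \uIf{$\bx\notin\mathcal D$}{answer with the outer normal of a violated inequality of $\mathcal D$\;}
    \uElseIf{$(\br^U)^\top\bx<v$}{answer $-\br^U$\;}
    \uElseIf{$\Find(W,1,1)$, $\Find([d],1,m)$ or $\Find([d],K,1)$ returns some $j$}{answer $\bg^{(j)}$\;}
    \Else{
      \tcp{Audit and play; the proposal stays unanswered}
      Draw $h$ uniformly from $[m]$; if $h\le K$, set $W\gets W\cup\List(2h)$\;
      Play the block $(\bx,\ell)$ with $\ell=\min\{T/m,\ \sigma_{\rm end}-\sigma,\ \min_iN_i/x_i\}$\;
    }
  }
  If the procedure gave up, set $u\gets v$; otherwise set $s\gets s+1$\;
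}
\end{algorithm}

\subsection{Regret and time complexity analysis}

We analyze the run in which budgets are not enforced. It makes at most $T$ pulls, and it agrees with the real run until a budget is exceeded. Quantities attached to a block, such as $e_j$, $\phi$ and $\br^U$, are evaluated at the start of that block. The next two propositions hold on an event $\mathcal G$ of probability at least $1-1/T$, defined in Appendix~\ref{app:good}.

The first says that the audits control every resource, although individual blocks may overspend.

\begin{proposition}[Total overspending]\label{prop:over}
Take any collection of blocks $(\bx_t,\ell_t)$ of the run, some of them possibly shortened, and let $\by=\sum_t\ell_t\bx_t$. On $\mathcal G$, every resource $j$ satisfies
\[
\bC_j\by\le b\sum_t\ell_t+\Ot(\eps B).
\]
\end{proposition}

The second says that the search for the optimal reward rate is short. Put $v^*=(1-1/T)\LP/T$.

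\begin{proposition}[Number of trials]\label{prop:trials}
On $\mathcal G$, we have $u\ge v^*$ throughout, and there are $\Ot(1)$ trials.
\end{proposition}

\begin{theorem}[Main theorem, upper bound]\label{thm:upper}
Let $\sqrt{m/B}\le\eps\le1/\sqrt m$. In the model of Definition~\ref{def:read}, Algorithm~\ref{alg} with a suitable time cutoff satisfies
\[
\LP-\mathrm{REW}\le\Ot\Big(\eps\,\LP+\sqrt{m\,\LP}\Big)
\]
and has worst-case quantum time
\[
\Ot\Big(T+\frac1\eps\sqrt{\frac{md}b}+m^3\Big).
\]
A classical implementation has the same regret bound and time $\Ot(m^2T+d/(b\eps^2))$.
\end{theorem}

For $B\ge m^2$, the choice $\eps=\sqrt{m/B}$ gives the regret \eqref{eq:bks} in quantum time $\Ot(T+\sqrt{dT}+m^3)$. The proofs for this section are in Appendix~\ref{app:upper}.

\section{Quantum and Classical Lower Bounds}

The lower bounds count only reads, so they hold even if all other computation is free.

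\begin{theorem}[Main theorem, lower bound]\label{thm:lower}
Let $m,d\ge2$, $b\le1/2$, and
\[
\sqrt{\ln(dT)/B}\le\eps\le\frac1{3200\sqrt m}.
\]
Suppose that, on every instance, an algorithm in the model of Definition~\ref{def:read} has $\OPT-\mathrm{REW}\le\eps T$ and makes at most $Q$ reads in expectation.
\begin{enumerate}
\item If the reads are quantum and $d\ge m$, then $Q=\Omega(\sqrt{md/b}/\eps)$.
\item If the algorithm is classical, then $Q=\Omega(d/(b\eps^2))$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems determine the trade-off.

\begin{corollary}\label{cor}
There is $\Lambda=\mathrm{polylog}(mdT)$ such that the following holds. Let $2\le m\le T^{1/3}$, $b\le1/2$, and $\Lambda T\sqrt{m/B}\le R\le T/(3200\sqrt m)$. In the model of Definition~\ref{def:read}, the least quantum time that guarantees regret at most $R$ on every instance is
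\[
\tilde\Theta\Big(T+\frac TR\sqrt{\frac{md}{b}}\Big).
\]
At the smallest such $R$ this is $\tilde\Theta(T+\sqrt{dT})$, while classical algorithms need time $\tilde\Omega(T+dT/m)$.
\end{corollary}

\begin{proof}
Since $\LP\le T$ and $\sqrt{mT}\le\eps T$, the regret in Theorem~\ref{thm:upper} is at most $\Lambda\eps T$ for some poly-logarithmic $\Lambda\ge\sqrt{\ln(dT)}$. Taking $\eps=R/(\Lambda T)$ gives the upper bound. An instance with unit rewards and no consumption forces $\Omega(T)$ pulls. If $d<m$, this term dominates both lower bounds. If $d\ge m$, apply Theorem~\ref{thm:lower} with $\eps=R/T$.
\end{proof}

\section{Conclusion}

When consumption is read entry by entry, quantum computation provably speeds up BwK, even though the feedback is classical. In the range of Corollary~\ref{cor}, we have determined the optimal quantum running time at every regret level up to logarithmic factors. Two questions remain.
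\begin{itemize}
\item What is the trade-off when $T<m^3$, or when the permitted regret exceeds $T/\sqrt m$?
\item What is the optimal time for logarithmic problem-dependent regret, as a function of the gap parameters of Refs.~\cite{lsy,su}?
\end{itemize}

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:search}}

Store the partial sums of $\bx$ in QRAM. The list of rounds in which each arm was pulled is maintained there as well. Given $j$, consider the following experiment. Choose arm $i$ with probability $x_i$, choose a uniform past round $t$ of that arm, and raise a flag with probability $c_{t,j}$. With the remaining probability $1-\sum_ix_i$, do nothing. The experiment can be run coherently in $\Ot(1)$ time, and its flag probability is $\hat\bC_j\bx$.

The cases $e_j\le h$ and $e_j\ge2h$ correspond to flag probabilities at most $(1+3\eps h)\beta$ and at least $(1+6\eps h)\beta$. Since $\eps h\le4$ and $\beta\ge b$, the square roots of these thresholds differ by $\Omega(\eps h\sqrt b)=\Omega(h/\nu)$. Lemma~\ref{lem:q}(1) therefore gives a unitary \emph{test} of cost $\Ot(\nu/h)$ with the following behavior. It accepts with probability at least $1-\delta$ if $e_j\ge2h$, and at most $\delta$ if $e_j\le h$. Here $\delta\le1/(2d)$ is an arbitrarily small inverse polynomial in $mdT$. We assume nothing about resources between the two thresholds.

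For $\Find$, choose $j\in S$ uniformly, run the test, and apply Lemma~\ref{lem:q}(2) with $q=\min\{1,V/(2|S|)\}$. If $S$ is empty, return nothing. If $V$ resources have $e_j\ge2h$, then $p\ge q$, so a resource is returned with high probability. A resource with $e_j\le h$ is returned with probability at most $\lambda\delta/p=\Ot(d\delta)$.

For $\List$, take $S=[d]$. For each power of two $k\le4\min\{m,d\}$, apply Lemma~\ref{lem:q}(2) independently $\Ot(k)$ times with $q=\min\{1,k/(2d)\}$, and output every label obtained. This uses $\Ot(\sqrt{md})$ tests and outputs $\Ot(m)$ labels.

To prove correctness, let $\mu=dp$ be the sum of the acceptance probabilities, and suppose that $e_j\ge2h$. By hypothesis, $1/2\le\mu\le\min\{m+1,d\}$. So one of the values of $k$ satisfies $k/2\le\mu<k$. For that $k$ we have $p\ge q$, and each application returns $j$ with probability at least $\lambda/(2\mu)\ge1/(4k)$. Hence $j$ is output with high probability. A union bound over $j$ completes the proof. \qed

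\subsection{The good event}\label{app:good}

Let $(\bx_t,\ell_t)$ be the $t$-th block and $h_t$ the value drawn for its audit. Write $e_{j,t}^+=\max\{e_j(\bx_t),0\}$ and
\[
q_{j,t}=\frac1m\min\big\{K,\lfloor e^+_{j,t}/4\rfloor\big\}.
\]
Say that block $t$ \emph{hits} $j$ if $h_t\le mq_{j,t}$. Given everything before the draw of $h_t$, this has probability $q_{j,t}$. Let $\mathcal G$ be the event that the following statements hold.
\begin{enumerate}
\item[(G1)] For every arm and every $n\le T$, the empirical means of its reward and of each resource over its first $n$ pulls have square roots within $\sqrt{L/n}$ of those of the true means.
\item[(G2)] Every call to $\Find$ and $\List$, every estimate in \eqref{eq:cut}, and every copy of the cutting-plane procedure meets its guarantee. The last refers to the ball $\mathcal K$ of Appendix~\ref{app:trials}, which depends only on the instance.
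\item[(G3)] For every $j$, the sum of $q_{j,t}$ over the blocks before the first one that hits $j$ is at most $L$. If no block hits $j$, the sum is over all blocks.
\item[(G4)] For every $t$, we have $\sum_{t'\le t}1/h_{t'}\le L+2t\ln(em)/m$.
\end{enumerate}

By Lemma~\ref{lem:cl}, (G1) fails with probability at most $2m(d+1)Te^{-L}$.

For (G3), the process $\exp(\sum_{t'\le t}q_{j,t'})\cdot\mathbf 1\{\text{none of the first $t$ blocks hits }j\}$ is a nonnegative supermartingale, because $e^q(1-q)\le1$. It exceeds $e^L$ with probability at most $e^{-L}$. Thus (G3) fails with probability at most $de^{-L}$.

For (G4), we have $\mathbb E\,e^{1/h}\le1+2\,\mathbb E[1/h]\le\exp(2\ln(em)/m)$. The same maximal inequality bounds the failure probability by $e^{-L}$.

For (G2), it suffices to show that every run makes polynomially many calls. Call a trial \emph{completed} if it advances the clock by its full allotment $A$. A completed trial has $2^s\le A\le T$, so all trials have level $s\le1+\log_2T$. Every trial starts with $u\ge1/T$, so the procedure gives up at most $1+2^s\ln T$ times at level $s$. Each trial has $\Ot(m)$ answers. Each block has length $T/m$, or doubles some $N_i\le T$, or ends a trial. Therefore
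\begin{equation}\label{eq:blocks}
\#\text{blocks}\le m+m\log_2T+\#\text{trials}.
\end{equation}
The number of calls is thus polynomial, and a union bound gives $\Pr[\mathcal G]\ge1-1/T$.

We record two estimates. In each block $\ell_tx_{t,i}/N_i\le1$ and $n_i\ge N_i/2$. Using $z\le\log_2(1+z)$ on $[0,1]$ and telescoping, we get
\begin{equation}\label{eq:phi}
\sum_t\ell_t\phi(\bx_t)\le2m\log_2T.
\end{equation}
By (G1), $\sqrt{r_i}\le\sqrt{r_i^U}\le\sqrt{r_i}+2\sqrt{L/n_i}$. Take a collection of blocks as in Proposition~\ref{prop:over}. Then \eqref{eq:sqrt} and \eqref{eq:phi} give
\begin{equation}\label{eq:rew}
\sum_t\ell_t(\br^U)^\top\bx_t\le(1+\eta)\br^\top\by+\Ot(m/\eta)\qquad\text{for all }\eta\in(0,1].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:over}}

A block is played only after all three searches return nothing. By (G2), at that moment:
\begin{enumerate}
\item[(a)] every $j\in W$ has $e_j<2$;
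\item[(b)] fewer than $m$ resources have $e_j\ge2$;
\item[(c)] every resource has $e_j<2K$.
\end{enumerate}

Fix $j$. Suppose that block $t$ hits $j$. Then $h_t\le K$ and $e_j\ge4h_t$. By (b), the hypothesis of $\List(2h_t)$ holds, so $j$ enters $W$. By (a), $q_{j,t'}=0$ for all $t'>t$. Together with (G3), this gives $\sum_tq_{j,t}\le L+1$ over the whole run.

By (c), the minimum in the definition of $q_{j,t}$ is attained by its second term, so $e^+_{j,t}\le4+4mq_{j,t}$. Since $\ell_t\le T/m$,
\begin{equation}\label{eq:excess}
\sum_t\ell_te^+_{j,t}\le4T+4T(L+1).
\end{equation}

In each block $\eps e^+_{j,t}\le2\eps K\le4$. By (G1), \eqref{eq:sqrt} and the definition of the excess,
\begin{align*}
\bC_j\bx_t&\le(1+\eps)(1+3\eps e^+_{j,t})\beta(\bx_t)+\frac{2L}\eps\phi(\bx_t)\\
&\le b+\eps b\,(1+6e^+_{j,t})+\Oh\Big(\frac L\eps\Big)\phi(\bx_t).
\end{align*}
Multiply by $\ell_t$ and sum over the collection. The error terms are nonnegative, so we may bound them by their sums over the whole run. By \eqref{eq:excess}, \eqref{eq:phi} and \eqref{eq:range}, they total $\Ot(\eps B+m/\eps)=\Ot(\eps B)$. \qed

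\subsection{Proof of Proposition~\ref{prop:trials}}\label{app:trials}

\paragraph{The invariant $u\ge v^*$}
Let $\bx^*$ be optimal in \eqref{eq:lp}. The cube $(1-\frac1T)\bx^*+\frac1T[0,b/m]^m$ contains a ball $\mathcal K$ of radius $b/(2mT)\ge1/(2mT^2)$. Every $\bz\in\mathcal K$ satisfies $\bz\in\mathcal D$, $\bC\bz\le b\boldsymbol1$ and $\br^\top\bz\ge v^*$.

Consider a trial with $v\le v^*$. We claim that all its answers are valid for $\mathcal K$. This is clear for the inequalities of $\mathcal D$. For the answer $-\br^U$, we have $(\br^U)^\top\bz\ge\br^\top\bz\ge v>(\br^U)^\top\bx$.

For the answer $\bg^{(j)}$, we have $|\tilde C_{j,i}^{1/2}-C_{j,i}^{1/2}|\le2\sqrt{L/n_i}$. So \eqref{eq:sqrt} gives
\[
(\bg^{(j)})^\top\bz\le(1+\eps)\bC_j\bz\le(1+\eps)b\qquad\text{for all }\bz\in\mathcal K.
\]
If we also had $(\bg^{(j)})^\top\bx\le(1+\eps)b$, then \eqref{eq:sqrt} would give
\[
\hat\bC_j\bx\le(1+\eps)\tilde\bC_j\bx+\frac{2L}\eps\phi(\bx)\le(1+\eps)^2b+\frac{18L}\eps\phi(\bx)\le(1+3\eps)\beta(\bx).
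\]
This means $e_j(\bx)\le1$, which contradicts the guarantee of $\Find$. The claim follows.

By (G2), the procedure therefore gives up only when $v>v^*$. Since $u=1\ge v^*$ initially, the invariant holds.

\paragraph{A completed trial shows that $u$ is close to $v^*$}
Consider a completed trial. Let $\eta=\sqrt{m/(uT)}\le1$, so that $A=2^s(\eps+\eta)T\le T$. Let $\by$ be the sum of $\ell_t\bx_t$ over its blocks. We have $\|\by\|_1\le A$, so Proposition~\ref{prop:over} shows that $\by/(A+\Ot(\eps T))$ is feasible in \eqref{eq:lp}. Also $\LP/T\le v^*+1/T$. Every block of the trial has $(\br^U)^\top\bx_t\ge v$, so \eqref{eq:rew} gives
\[
vA\le(1+\eta)\big(A+\Ot(\eps T)\big)\big(v^*+\tfrac1T\big)+\Ot(m/\eta).
\]
Now use $v^*\le u$, $1/T\le\eta u$, $A\le T$ and $m/\eta=\eta uT$. The right side is at most
\[
v^*A+\Ot\big((\eps+\eta)uT\big)=v^*A+\Ot(2^{-s}uA).
\]
Since $v=(1-2^{-s})u$, there is a poly-logarithmic $\Lambda_1\ge1$ such that
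\begin{equation}\label{eq:cert}
v^*\ge(1-\Lambda_12^{-s})u.
\end{equation}

\paragraph{Counting}
At a level $s$ with $2^s<4\Lambda_1$, the procedure gives up at most $1+2^s\ln T=\Ot(1)$ times. A level with $2^s\ge4\Lambda_1$ is entered after a completed trial at level $s-1$. By \eqref{eq:cert}, $\ln(u/v^*)\le4\Lambda_12^{-s}$ on entry. Each time the procedure gives up, $\ln u$ falls by at least $2^{-s}$, while $u\ge v^*$ remains true. So it gives up at most $4\Lambda_1$ times at this level. Each level has at most one other trial, and there are $\Oh(\log T)$ levels. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Quantum time}
Work on $\mathcal G$. By Proposition~\ref{prop:trials}, Lemma~\ref{lem:cut} and \eqref{eq:blocks}, the inner loop has $\Ot(m)$ iterations in the whole run. In particular $|W|=\Ot(m^2)$. In one iteration, the three searches and the cut \eqref{eq:cut} cost
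\[
\Ot\Big(m\nu+\big(1+\sqrt{d/m}\big)\nu+\frac{\sqrt d\,\nu}K+\sqrt{mT}\Big)=\Ot\Big(\sqrt{d/m}\;\nu+\sqrt{mT}\Big),
\]
where we used \eqref{eq:range}. By (G4), all audits together cost
\[
\Ot\Big(\sqrt{md}\,\nu\sum_t\frac1{h_t}\Big)=\Ot(\sqrt{md}\,\nu).
\]
The cutting-plane procedures cost $\Ot(m^3)$, and the pulls cost $\Ot(T)$. Since $m\sqrt{mT}\le T+m^3$, the total is $\Ot(T+\sqrt{md}\,\nu+m^3)$. We cut the algorithm off at this bound, which changes nothing on $\mathcal G$.

\paragraph{Classical time}
By Lemma~\ref{lem:cl}, the test in the proof of Proposition~\ref{prop:search} can be performed with $\Ot(\nu^2/h^2)$ classical reads. Implement $\Find$ by testing $\Ot(1+|S|/V)$ random members of $S$. Implement $\List$ by testing all resources and returning at most $m$ of those accepted. Compute $\tilde\bC_j=\hat\bC_j$ exactly, with at most $T$ reads. These implementations have the same guarantees as before.

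An iteration now costs $\Ot(m^2\nu^2+d\nu^2/m+T)$. The audits together cost $\Ot(d\nu^2\sum_th_t^{-2})=\Ot(d\nu^2)$. Since $\nu^2\le T/m$ and $m\le T$, the total is $\Ot(m^2T+d\nu^2)$.

\paragraph{Regret}
Write $E=\eps\,\LP+\sqrt{m\,\LP}$. If $\LP\le m+1$, then the regret is at most $\LP=\Oh(E)$. So assume $\LP>m+1$. The complement of $\mathcal G$ contributes at most $\LP/T\le1\le E$. On $\mathcal G$ we have $u\ge v^*>m/T$, so the clock reaches $T-m$.

Let $\by$ be the sum of $\ell_t\bx_t$ up to clock value $\sigma$. Then $y_i=N_i-1$, and hence $y_i\le n_i\le y_i+1$. By (G1), \eqref{eq:sqrt}, Proposition~\ref{prop:over} and \eqref{eq:range}, the realized consumption of resource $j$ is
\[
\sum_in_i\hat C_{j,i}\le(1+\eps)(m+\bC_j\by)+\frac{2mL}\eps\le b\sigma+\Lambda_2\eps B
\]
for a poly-logarithmic $\Lambda_2\ge1$. If $\Lambda_2\eps\ge1$, the claimed regret bound is trivial. Otherwise no budget is exceeded up to the clock value $\sigma_0=(1-\Lambda_2\eps)T\le T-m$. All rewards up to $\sigma_0$ are therefore collected in the real run.

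Since $u\ge v^*$, every trial has $v^*-v\le2^{-s}v^*$. Its total shortfall from the rate $v^*$ is thus at most
\[
2^{-s}v^*A=\eps Tv^*+v^*\sqrt{mT/u}\le E.
\]
There are $\Ot(1)$ trials. Summing over the blocks up to $\sigma_0$ gives
\[
\sum_t\ell_t(\br^U)^\top\bx_t\ge v^*\sigma_0-\Ot(E)\ge\LP-\Ot(E).
\]

Let $X=\sum_in_i\hat r_i$ be the realized reward at clock value $\sigma_0$, and put $\eta=\sqrt{m/\LP}\le1$. By (G1) and \eqref{eq:sqrt},
\[
\br^\top\by\le\sum_in_ir_i\le(1+\eta)X+2mL/\eta.
\]
Combining this with \eqref{eq:rew} gives $\LP-\Ot(E)\le(1+\eta)^2X+\Ot(m/\eta)$. Both $m/\eta$ and $\eta\,\LP$ equal $\sqrt{m\,\LP}$, so $X\ge\LP-\Ot(E)$. \qed

\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{The hard instances}

Let $k$ be a power of two with $2k\le\min\{m,d\}$, and let $H$ be a $k\times k$ Hadamard matrix. Put
\[
n=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad w=\Big\lfloor\frac1{800\eps}\Big\rfloor,\qquad\gamma=\frac1{2w},\qquad b_0=\frac b{1+3\gamma/4}.
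\]
Then $400\eps\le\gamma\le800\eps\le1/(4\sqrt m)$.

The arms are the pairs $(i,\alpha)\in[k]\times\{\pm1\}$. Any further arms are copies of $(1,+1)$ and are identified with it. All rewards equal $1$.

The resources are the triples $(g,\theta,l)\in[k]\times\{\pm1\}\times[n]$. We call $g$ the \emph{group} and $\theta$ the \emph{sign}. Any further resources are never consumed. An instance marks exactly one resource in each group $g$, and we write $s_g$ for its sign. The entries of a consumption vector are independent Bernoulli variables with means
\begin{equation}\label{eq:hard}
C_{(g,\theta,l),(i,\alpha)}=b_0\Big(1+\gamma\,\mathbf1\{(g,\theta,l)\text{ is marked}\}-\frac\gamma2\sqrt k\,\theta\alpha H_{g,i}\Big).
\end{equation}
These means lie in $[7b_0/8,\,11b_0/8]$.

For a distribution $\bx$ on the arms, define
\[
f_g(\bx)=\sqrt k\sum_iH_{g,i}\big(x_{(i,+1)}-x_{(i,-1)}\big).
\]
Under $\bx$, resource $(g,\theta,l)$ is consumed at mean rate $b_0(1+\gamma\mathbf1\{\text{marked}\}-\gamma\theta f_g(\bx)/2)$.

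Given an algorithm as in Theorem~\ref{thm:lower}, define its \emph{decoder} as follows. Run the algorithm for $t_0=\lceil(1-20\eps)T\rceil$ rounds without enforcing the budgets, and abort if it attempts more than $20Q$ reads. Output the signs of $f_1(\bar\bx),\dots,f_k(\bar\bx)$, where $\bar\bx$ is the vector of arm frequencies.

\begin{lemma}\label{lem:decode}
On every instance \eqref{eq:hard}, the decoder outputs $(s_1,\dots,s_k)$ with probability at least $4/5$.
\end{lemma}

\begin{proof}
Fix a policy and a number of rounds, at most $T$. The total consumption of a resource, minus the sum of its conditional means, is a martingale. Its increments are bounded by $1$ and its total conditional variance is at most $2B$. By Freedman's inequality~\cite{freedman}, it has absolute value less than $\gamma B/16$ for all resources, except with probability
\begin{equation}\label{eq:freedman}
2d\exp\Big(-\frac{(\gamma B/16)^2}{2(2B+\gamma B/48)}\Big)\le2d\,e^{-\gamma^2B/1280}\le2d\,(dT)^{-125}\le\frac1{20T}.
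\end{equation}

We first show that $\OPT\ge T-1$. Let $\bz=k^{-3/2}H^\top\boldsymbol s$. Then $\|\bz\|_2=k^{-1/2}$, so $\|\bz\|_1\le1$. Hence there is a distribution $\bx^*$ with $x^*_{(i,+1)}-x^*_{(i,-1)}=z_i$ for all $i$. It satisfies $f_g(\bx^*)=s_g$. Under $\bx^*$, every resource has mean rate at most $b_0(1+\gamma/2)\le(1-\gamma/8)b$. By \eqref{eq:freedman}, independent pulls from $\bx^*$ survive all $T$ rounds with probability at least $1-1/T$.

The algorithm's reward is at most $T$, and its expectation is at least $T-1-\eps T\ge T-2\eps T$. By Markov's inequality, the real run completes $t_0$ rounds within budget with probability at least $9/10$. It makes at most $20Q$ reads with probability at least $19/20$. When both events occur, it coincides with the decoder's run for the first $t_0$ rounds. With probability at least $4/5$, both occur and the deviation bound of \eqref{eq:freedman} holds at round $t_0$.

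Suppose that in this case $s_gf_g(\bar\bx)\le0$ for some $g$. The conditional means of the marked resource of group $g$ then sum to at least
\[
t_0b_0(1+\gamma)\ge(1-\gamma/20)(1+\gamma/8)B\ge(1+\gamma/16)B.
\]
Its realized consumption therefore exceeds $B$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}, quantum case}

We use the following form of the adversary method.

\begin{lemma}[Ambainis~\cite{ambainis}]\label{lem:adv}
Let $\mathcal X$ and $\mathcal Y$ be sets of bit strings on which a partial function takes different values. Consider a bipartite graph between them in which every degree is at least $\Delta$. Let $\ell_{y,p}$ be the number of neighbors of $y$ that differ from it at position $p$. Suppose that $\ell_{y,p}\,\ell_{y',p}\le\ell_{\max}$ for every edge $(y,y')$ and every $p$ with $y_p\ne y'_p$. Then computing the function with bounded error takes $\Omega(\Delta/\sqrt{\ell_{\max}})$ quantum queries.
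\end{lemma}

Let $k$ be the largest power of two with $2k\le m$, and let $M=\lfloor w/b_0\rfloor\ge2w$. Consider the following query problem. The input contains one $M$-bit string for each resource $(g,\theta,l)$. In each group exactly one string, the marked one, has weight $w+1$, and the others have weight $w$. The task is to compute $\prod_gs_g$.

\paragraph{Reduction}
Let $\lambda=b_0\gamma M\le1/2$. When arm $(i,\alpha)$ is pulled in round $t$, define the entry of resource $j=(g,\theta,l)$ as follows. With probability $\lambda$, it is a uniformly chosen bit of the string of $j$. Otherwise it is a coin with bias
\[
\frac{b_0\big(1-\gamma\sqrt k\,\theta\alpha H_{g,i}\big)}{2(1-\lambda)}\in[0,1].
\]
All these random choices are classical, are independent over $(t,j)$, and need no queries. Since $\lambda w/M=b_0/2$ and $\lambda/M=b_0\gamma$, the entries have exactly the distribution \eqref{eq:hard}.

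Once the choices are fixed, each entry depends on at most one known position of the input. A quantum read can therefore be simulated with two queries. By Lemma~\ref{lem:decode}, the query problem can be solved with $40Q$ queries and success probability at least $4/5$.

\paragraph{Adversary bound}
Join two inputs if one arises from the other by the following move. In one group, change a $1$ of the marked string to $0$, and change a $0$ of a string of the opposite sign to $1$. The move is reversible and flips $\prod_gs_g$. Every input has degree
\[
\Delta=k\,n\,(w+1)(M-w).
\]

Let $p$ be a position at which two neighbors differ. In one of them, $p$ holds a $1$ of a marked string, and $n(M-w)$ moves change it. In the other, $p$ holds a $0$ of an unmarked string, and $w+1$ moves change it. Thus $\ell_{\max}=n(w+1)(M-w)$, and Lemma~\ref{lem:adv} gives
\[
Q=\Omega\Big(k\sqrt{n(w+1)(M-w)}\Big).
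\]
Finally, $k>m/4$, $n\ge d/(4k)$, $M-w\ge M/2\ge w/(4b)$ and $w=\Omega(1/\eps)$. Hence $Q=\Omega(\sqrt{md/b}/\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}, classical case}

Take $k=1$, so that $n=\lfloor d/2\rfloor$. Let $P_0$ be the law of the decoder's transcript when the means are given by \eqref{eq:hard} with no resource marked. Some sign $\theta$ is output with probability at most $1/2$ under $P_0$. The decoder makes at most $20Q$ reads. So some resource $j$ of sign $\theta$ has at most $20Q/n$ of its entries read in expectation under $P_0$.

Let $P_j$ be the law of the transcript when $j$ is marked. By Lemma~\ref{lem:decode}, the output is $\theta$ with probability at least $4/5$ under $P_j$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge2(3/10)^2$.

The decoder does not enforce the budgets, so its reads are its only source of information. Each newly read entry of $j$ compares two Bernoulli means in $[b_0/2,\,3/4]$ that differ by $b_0\gamma$. It contributes at most $(b_0\gamma)^2/(b_0/8)\le8b\gamma^2$ to the divergence. All other reads contribute nothing. The chain rule gives
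\[
2\Big(\frac3{10}\Big)^2\le8b\gamma^2\cdot\frac{20Q}n,
\]
and hence $Q=\Omega(d/(b\eps^2))$. \qed

\begin{thebibliography}{99}

\bibitem{ad} S. Agrawal and N. R. Devanur, \emph{Bandits with concave rewards and convex knapsacks}, ACM Conference on Economics and Computation, 2014.

\bibitem{ambainis} A. Ambainis, \emph{Quantum lower bounds by quantum arguments}, Journal of Computer and System Sciences \textbf{64} (2002), 750--767.

\bibitem{aggw} J. van Apeldoorn, A. Gily\'en, S. Gribling, and R. de Wolf, \emph{Quantum SDP-solvers: Better upper and lower bounds}, FOCS, 2017, arXiv:1705.01843.

\bibitem{ag} S. Apers and S. Gribling, \emph{Quantum speedups for linear programming via interior point methods}, arXiv:2311.03215.

\bibitem{heis} \emph{Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation}, arXiv:2612.39580, 2026.

\bibitem{bks} A. Badanidiyuru, R. Kleinberg, and A. Slivkins, \emph{Bandits with knapsacks}, Journal of the ACM \textbf{65} (2018), no.~3, 1--55.

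\bibitem{bouland} A. Bouland, Y. Getachew, Y. Jin, A. Sidford, and K. Tian, \emph{Quantum speedups for zero-sum games via improved dynamic Gibbs sampling}, ICML, 2023, arXiv:2301.03763.

\bibitem{bbht} M. Boyer, G. Brassard, P. H{\o}yer, and A. Tapp, \emph{Tight bounds on quantum searching}, Fortschritte der Physik \textbf{46} (1998), 493--505.

\bibitem{bhmt} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, \emph{Quantum amplitude amplification and estimation}, Contemporary Mathematics \textbf{305} (2002), 53--74.

\bibitem{clarkson} K. L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, Journal of the ACM \textbf{42} (1995), 488--499.

\bibitem{freedman} D. A. Freedman, \emph{On tail probabilities for martingales}, Annals of Probability \textbf{3} (1975), 100--118.

\bibitem{gao} M. Gao, Z. Ji, T. Li, and Q. Wang, \emph{Logarithmic-regret quantum learning algorithms for zero-sum games}, Advances in Neural Information Processing Systems \textbf{36}, arXiv:2304.14197.

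\bibitem{hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, Journal of the American Statistical Association \textbf{58} (1963), 13--30.

\bibitem{ky} C. Koufogiannakis and N. E. Young, \emph{A nearly linear-time PTAS for explicit fractional packing and covering linear programs}, Algorithmica \textbf{70} (2014), 648--674.

\bibitem{lsw} Y. T. Lee, A. Sidford, and S. C.-w. Wong, \emph{A faster cutting plane method and its implications for combinatorial and convex optimization}, FOCS, 2015, arXiv:1508.04874.

\bibitem{lsy} X. Li, C. Sun, and Y. Ye, \emph{The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks}, ICML, 2021, arXiv:2102.06385.

\bibitem{lll} M. Liu, Z. Li, and J. C. S. Lui, \emph{Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms}, arXiv:2608.14319, 2026.

\bibitem{nw} A. Nayak and F. Wu, \emph{The quantum query complexity of approximating the median and related statistics}, STOC, 1999.

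\bibitem{ov} \'E. Objois and A. Vladu, \emph{Adaptive sparsification for linear programming}, arXiv:2510.08348, 2025.

\bibitem{rg} C.-H. Rhee and P. W. Glynn, \emph{Unbiased estimation with square root convergence for SDE models}, Operations Research \textbf{63} (2015), 1026--1043.

\bibitem{senge} S. Senge, \emph{LAIF: Autoresearch for the rest of us}, Section 10.30.27, arXiv:2612.01141, 2026.

\bibitem{su} Y. Su, Z. Yang, P. Huang, T. Li, and Y. Ye, \emph{Quantum algorithms for bandits with knapsacks with improved regret and time complexities}, arXiv:2507.04438, 2025.

\bibitem{vaidya} P. M. Vaidya, \emph{A new algorithm for minimizing convex functions over convex sets}, Mathematical Programming \textbf{73} (1996), 291--341.

\bibitem{wan} Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun, \emph{Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets}, AAAI, 2023, arXiv:2205.14988.

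\end{thebibliography}
\end{document}
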